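# Sharp Width-Free Generalization Bounds for Gaussian Kernel Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Li, Wang and Lin for Gaussian kernel equilibrium models (GEQ) grows with the width and requires all weight matrices to have spectral norm below one. We remove the width and find the exact range in which dimension-free generalization is possible. Let $m$ bound the squared spectral norm of the recurrent weight, let $R$ bound the input feature, and let $\gamma$ be the kernel parameter. A dimension-free margin bound exists if and only if
$$m\le e^{3/2}/2\qquad\text{or}\qquad \gamma R^2\le 27/8 .$$
In this region, the sample complexity at margin $\eta$ and squared Frobenius budget $s$ is at most
$$\frac{R^2}{\eta^2}\Big(\frac{s}{\kappa^2}+\frac{s^2}{\kappa}\Big),\qquad \kappa=\min\{1,\Delta+\gamma\eta^2\},$$
up to logarithms and a polynomial in $1+m$. Here $\Delta$ is the relative distance to the boundary of the region. For small margins we prove that both terms are necessary, the second up to a factor $s^{o(1)}$. In particular, the margin exponent is two inside the region and six on its boundary.

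## 1 Introduction

Equilibrium models define their features by a fixed-point equation. In optimization-induced models (OptEqs) [16], this equation is the stationarity condition of a hidden optimization problem. Li, Wang and Lin [13] placed a Gaussian kernel in that problem and obtained GEQ. With $u=Ux+b$ and the ReLU $\sigma$, the problem and the model are
$$\min_{z\ge0}\ \tfrac12\|z\|^2-\tfrac1{2\gamma}e^{-\gamma\|u-Wz\|^2},\tag{1}$$
$$z^*=\sigma\big(e^{-\gamma\|u-Wz^*\|^2}\,W^\top(u-Wz^*)\big),\qquad f(x)=W_cz^*+b_c .\tag{2}$$
We call the exponential factor the *gate*.

Their main theoretical result [13, Proposition 2] is a margin bound. It assumes $\|x\|\le B$ and $\mu=\max\{\|U\|_2,\|W\|_2,\|W_c\|_2,\|b\|\}<1$. For $M$ samples and width $h$, its complexity term is the square root of
$$\frac{16h\ln(24h)\,\mathcal B_W}{\eta^2M}\left[\frac{\beta_{\max}\mu^4B}{(1-\beta_{\max}m)^2}+\frac{(2\mu\beta_{\max}+1)\mu B}{1-\beta_{\max}m}+1\right]^2.\tag{3}$$
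Here $m=\|W\|_2^2$, $\beta_{\max}$ is the largest gate value, and
$$\mathcal B_W=\|W^\top W\|_F^2+\|U\|_F^2+\|b\|^2+\|W_c\|_F^2+\|b_c\|^2 .$$

This bound grows with the width at fixed norms, and it diverges as $\beta_{\max}m\to1$. Its proof also assumes that the gate changes little when the weights are perturbed. We analyze the gate without that assumption, and find that its sensitivity determines when GEQ generalizes. Our contributions are as follows.

- We prove a margin bound independent of the width and the input dimension. It has no pole at $m=1$ and needs no contraction.
- We prove lower bounds that give the joint exponents of the margin, the Frobenius budget and the distance to the boundary.
- We show that outside the stated region a single neuron has infinite capacity at a fixed margin, whichever equilibrium the solver selects.

## 2 Related Works

### 2.1 Generalization of Implicit Models

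The bound (3) adapts the width-dependent PAC-Bayesian analysis of monotone equilibrium models by Pabbaraju, Winston and Kolter [14]. Fung and Berkels [9] treat general contractive layers, with a bound that depends on the number of parameters. Gao and Gao [10] study overparameterized implicit networks through their tangent kernel. None of these results reaches the boundary of well-posedness, where the equilibrium is not a Lipschitz function of the weights.

### 2.2 Width-Free Bounds and Kernel Methods

For feedforward networks, the spectral bound of [1] uses $(2,1)$-norms, which can grow with the width at a fixed Frobenius norm. The closest width-free result is Shamir's [15]. At fixed depth and spectral norms it gives sample complexity $\widetilde O(s^2/\epsilon^4)$ for coordinate-wise Lipschitz activations. GEQ has infinite depth and its gate couples all coordinates. Inside the admissible region we nevertheless obtain the power $\eta^{-2}$.

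Our proofs use several known ideas. As in [15], we sample neurons in the manner of approximate matrix multiplication [8]. We describe the sampled neurons at several precisions, following multilevel Monte Carlo [12] and approximate description length [6, 7], and starting from linear covers as in [18]. Freezing the gate is the half-quadratic device of [11].

The number $2e^{-3/2}$ is the familiar weak-convexity constant of the Gaussian loss, and sufficient bandwidth conditions for related fixed-point iterations appear in [3]. Our lower bound uses the classical local decoder of Reed–Muller codes [17]. Such codes were linked to slow uniform convergence of smooth functions in [2].

## 3 Generalization of Gaussian Kernel Equilibrium Models

### 3.1 Formulation and Structure of the Model Class

Fix $\gamma,m,R>0$, a number of classes $K\ge2$, and a set $\mathcal X$ of inputs of norm at most $B$. Let $\mathcal F$ contain all models (2), of arbitrary hidden dimensions, that satisfy
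$$\begin{gathered}\|W\|_2^2\le m,\qquad \|W_c\|_2\le1,\qquad \sup_{x\in\mathcal X}\|Ux+b\|\le R,\\ 1+\|W\|_F^2+\|W_c\|_F^2+\frac{B^2\|U\|_F^2+\|b\|^2}{R^2}+\frac{\|b_c\|}{R}\le s .\end{gathered}\tag{4}$$
The margin loss is $\mathcal L_\eta(f)=\mathbb P[f(x)_y\le\eta+\max_{j\ne y}f(x)_j]$, and $\hat{\mathcal L}_\eta$ is its empirical version on $M$ independent samples. Put $m_*=e^{3/2}/2\approx2.24$ and
$$\Delta=1-\min\Big\{\frac m{m_*},\frac{8\gamma R^2}{27}\Big\},\qquad \kappa=\min\{1,\Delta+\gamma\eta^2\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

Freezing the gate at $\beta\in[0,1]$ gives a strongly convex problem for the residual $r=u-Wz$:
$$F_\beta(r)=\tfrac12\|r-u\|^2+\tfrac\beta2\|\sigma(W^\top r)\|^2,\qquad r_\beta=\arg\min F_\beta,\qquad z_\beta=\beta\sigma(W^\top r_\beta).$$
Its optimality condition is $r_\beta+Wz_\beta=u$. Hence the equilibria of (2) are exactly the vectors $z_\beta$ for which $\beta\in(0,1]$ is a zero of
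$$D(\beta)=\ln\beta+\gamma\|r_\beta\|^2 .$$

### 3.2 GEQ is well posed beyond contraction

**Proposition 1.** *Let $\|W\|_2^2\le m$ and $\|u\|\le R$. An equilibrium always exists. If $\Delta\ge0$, then $D$ has a unique zero $\beta^*$. Moreover, $D(\beta)$ has the sign of $\beta-\beta^*$, and*
$$|D(\beta)|\ge c\,\ell\,(\Delta+\ell^2)\qquad\text{whenever }|\beta-\beta^*|\ge\ell\ge0 .\tag{5}$$

### 3.3 GEQ has a width-free generalization bound

The following is our main result.

**Proposition 2.** *Let $\Delta\ge0$, $0<\eta\le R$ and $0<\delta<1$. Put $L=\ln\big(8(1+m)sKMR/\eta\big)$ and*
$$\mathcal H=C\big((1+m)L\big)^{C}\,\frac{R^2}{\eta^2}\Big(\frac s{\kappa^2}+\frac{s^2}{\kappa}\Big)+\ln\frac4\delta .$$
*For every distribution with inputs in $\mathcal X$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\mathcal L_0(f)\le\hat{\mathcal L}_\eta(f)+2\sqrt{\hat{\mathcal L}_\eta(f)\,\frac{\mathcal H}M}+\frac{4\mathcal H}M .\tag{6}$$

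**Remark 1.** Under the assumptions of [13], take $m=1$ and $R=B+1$. Then $\kappa\ge1-2e^{-3/2}>1/2$ for every $\gamma$, so
$$\mathcal H=\widetilde O\big((B+1)^2s^2/\eta^2\big).$$
A union bound over powers of two lets $s$ be the trained model's own value of the sum in (4).

Suppose the hidden dimensions are at most $h$. Then $\|W\|_F^4\le h\|W^\top W\|_F^2$ and $\|U\|_F^2,\|W_c\|_F^2\le h$, which gives $s^2\le6(1+h\mathcal B_W)$. The bracket in (3) is at least $1+\mu B$. So for $\mu\ge1/2$, which includes the range $\mu>0.9$ discussed in [13], our bound is never larger, up to constants and logarithms. It is arbitrarily smaller for wide models or when $\beta_{\max}m\to1$. At zero empirical margin loss its rate is $\widetilde O(1/M)$ in place of $M^{-1/2}$.

**Remark 2.** By (5), locating the gate requires $D$ to accuracy about $\eta\kappa$. Covering the whole hidden state that accurately would cost $s^2/(\eta\kappa)^2$. The proof avoids this cost because an optimal value is insensitive, to first order, to errors in the optimizer. The hidden state is needed only to accuracy $\eta\sqrt\kappa$, and only a scalar function is needed to accuracy $\eta\kappa$. These requirements give the two terms of $\mathcal H$.

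### 3.4 Both terms of the bound are necessary

Take $K=2$. Let $\mathrm{Sh}(\eta)$ be the supremum of $|\mathcal X|$ over finite input sets, in any dimension, on which $\mathcal F$ realizes every labeling with margin greater than $\eta$.

Suppose $2M\le\mathrm{Sh}(\eta)$, and take the uniform distribution on such a set, of size at least $2M$, with a constant label. Every sample then admits a model with $\hat{\mathcal L}_\eta=0$ and $\mathcal L_0\ge1/2$. Thus $\mathrm{Sh}(\eta)$ limits every uniform, distribution-free margin bound for the class.

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there is $s_0$ with the following property. If $m\ge1/4$, $\Delta\ge0$, $s\ge s_0$ and $0<\eta\le s^{-5}\min\{R,\gamma^{-1/2}\}$, then*
$$\mathrm{Sh}(\eta)\ge c\,\frac{R^2}{\eta^2}\Big(\frac s{\kappa^2}+\frac{s^{2-\varepsilon}}\kappa\Big).$$

In particular, for fixed $m$ and small margins, the sample complexity at $\Delta=0$ is $\widetilde\Theta\big(sR^2/(\gamma^2\eta^6)\big)$.

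**Remark 3.** The comparison with OptEqs in [13] is between two upper bounds. Our results give a separation of the capacities themselves. The one-neuron OptEq $z=\sigma(mz+u)$ has output $\sigma(u)/(1-m)$. For $s\ge14$ and $\eta\le R/3$, the construction of Lemma 3 with features $0$ and $3(1-m)\eta$ shatters $\lfloor sR^2/(18(1-m)^2\eta^2)\rfloor$ points under (4). This diverges as $m\uparrow1$, while the bound for GEQ stays finite.

### 3.5 The admissible region cannot be enlarged

**Proposition 4.** *Let $\Delta<0$ and $s\ge14$. There is $\eta_0>0$ such that $\mathrm{Sh}(\eta_0)=\infty$, even for models with one hidden neuron. This holds for every rule that selects an equilibrium as a function of $(W,u)$, including global minimization of (1).*

## 4 Conclusions

GEQ has three regimes. Its dimension-free sample complexity grows as $\eta^{-2}$ when $\Delta>0$, grows as $\eta^{-6}$ when $\Delta=0$, and is infinite when $\Delta<0$.

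We have not optimized the logarithms or the dependence on large $m$. The lower bounds concern the class (4), which has no spectral constraint on $U$, and Proposition 3 requires a small margin. Like the bound in [13], our results treat the single-gate model (2) and do not cover its patch-splitting variant.

## References

[1] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[2] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.

[3] B. Chen, J. Wang, H. Zhao, N. Zheng, J. Príncipe. Convergence of a fixed-point algorithm under maximum correntropy criterion. *IEEE Signal Processing Letters*, 2015.

[4] C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. *ICML*, 2021.

[5] P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory*, 1998.

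[6] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

[7] A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv:2211.09634.

[8] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM Journal on Computing*, 2006.

[9] S. Wu Fung, B. Berkels. A generalization bound for a family of implicit networks. arXiv:2410.07427.

[10] T. Gao, H. Gao. On the optimization and generalization of overparameterized implicit neural networks. arXiv:2209.15562.

[11] D. Geman, G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE TPAMI*, 1992.

[12] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[13] M. Li, Y. Wang, Z. Lin. GEQ: Gaussian kernel inspired equilibrium models. *NeurIPS*, 2023.

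[14] C. Pabbaraju, E. Winston, J. Z. Kolter. Estimating Lipschitz constants of monotone deep equilibrium models. *ICLR*, 2021.

[15] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

[16] X. Xie et al. Optimization induced equilibrium networks. arXiv:2105.13228.

[17] S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 2012.

[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Appendix

The problem is invariant under multiplying $(U,b,z,b_c,R,\eta)$ by $a>0$ and $\gamma$ by $a^{-2}$. We use this to normalize $R$ or $\gamma$.

### A.1 Proofs for Proposition 1

We first collect the properties of the frozen problem. Define
$$\mathcal E(\beta,r)=\beta\big(2\langle u,r\rangle-\|r\|^2\big)-\beta^2\|\sigma(W^\top r)\|^2,\qquad V(\beta)=\mathcal E(\beta,r_\beta).$$

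**Lemma 1.** *For $\beta,\beta'\in[0,1]$,*
$$\frac{\|u\|}{1+m}\le\|r_\beta\|\le\|u\|,\qquad \|z_\beta-z_{\beta'}\|\le\sqrt m\,(1+m)\|u\|\,|\beta-\beta'| ,\tag{7}$$
$$V'(\beta)=\|r_\beta\|^2,\qquad 0\le V(\beta)-\mathcal E(\beta,r)\le(1+m)\|r-r_\beta\|^2 .\tag{8}$$

*Proof.* We have $u=r_\beta+\beta W\sigma(W^\top r_\beta)$, and hence
$$\langle u,r_\beta\rangle=\|r_\beta\|^2+\beta\|\sigma(W^\top r_\beta)\|^2 .$$
These identities give the bounds on $\|r_\beta\|$. The function $F_\beta$ is $1$-strongly convex with $(1+m)$-Lipschitz gradient, and $\nabla F_\beta(r_{\beta'})=(\beta-\beta')W\sigma(W^\top r_{\beta'})$. Thus $\|r_\beta-r_{\beta'}\|\le m\|u\||\beta-\beta'|$, which gives the rest of (7).

Since $\mathcal E=\beta\|u\|^2-2\beta F_\beta$, the inequality in (8) follows from smoothness. The envelope theorem and the displayed identity give $V'=\partial_\beta\mathcal E(\beta,r_\beta)=\|r_\beta\|^2$. ∎

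*Proof of Proposition 1.* Put $\beta=e^{-t}$ and $H(t)=\gamma\|r_\beta\|^2$, so that $D=H(t)-t$. The function $H$ is nonnegative, bounded and Lipschitz. Hence a zero $t^*$ exists. The case $u=0$ is immediate, so assume $u\ne0$.

If $J$ is the set of positive coordinates of $W^\top r_\beta$, then $r_\beta=(I+e^{-t}W_JW_J^\top)^{-1}u$. There are finitely many $J$, and the set of $t$ belonging to each has only countably many isolated points. So for almost every $t$ we may differentiate with $J$ fixed.

In an eigenbasis of $W_JW_J^\top$, we have $r_k=v_ku_k$, where $v_k=(1+\lambda_ke^{-t})^{-1}$ and $0\le\lambda_k\le m$. Therefore
$$H'=2H(1-\bar v),\qquad \bar v=\sum_k\frac{r_k^2}{\|r_\beta\|^2}\,v_k .$$
Clearly $(1+me^{-t})^{-1}\le\bar v\le1$. Jensen's inequality also gives $\bar v^{-2}\le\|u\|^2/\|r_\beta\|^2$. Consequently,
$$0\le H'\le2H\min\Big\{\frac{me^{-t}}{1+me^{-t}},\ 1-\frac{\|r_\beta\|}R\Big\}.\tag{9}$$
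Since $|t-t^*|\ge|\beta-\beta^*|$, it suffices to treat $|t-t^*|\ge\ell$ with $0<\ell\le1$.

*Case 1: $m=(1-\Delta)m_*$.* By (9), $H(t)(1+me^{-t})^2$ is nonincreasing. The function $m_*(2t-1)e^{-t}$ has a unique nondegenerate maximum, equal to $1$, at $t=3/2$, and tends to zero at infinity. Hence
$$\frac{d}{dt}\Big[(t-H)(1+me^{-t})^2\Big]\ge(1+me^{-t})\big(1-m(2t-1)e^{-t}\big)\ge c\big(\Delta+\min\{1,(t-\tfrac32)^2\}\big).$$
Integration from $t^*$ proves the sign statement and (5).

*Case 2: $\Gamma:=\gamma R^2=\frac{27}8(1-\Delta)$.* Put $w=\sqrt{H/\Gamma}\in[0,1]$. By (9), $H'\le(1-\Delta)\frac{27}4w^2(1-w)$. The identity
$$1-\tfrac{27}4w^2(1-w)=\tfrac{27}4(w-\tfrac23)^2(w+\tfrac13)$$
then gives $0\le H'\le1$ and $1-H'\ge c\big(\Delta+(H-4\Gamma/9)^2\big)$.

Let $I$ be the interval between $t^*$ and $t$. If $H$ increases by at most $\ell/2$ on $I$, then $\int_I(1-H')\ge\ell/2$. Otherwise,
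$$\int_I(1-H')\,dt\ge c\int_I\big(\Delta+(H-4\Gamma/9)^2\big)H'\,dt\ge c\,\ell(\Delta+\ell^2).$$
This again proves the sign statement and (5). Uniqueness follows in both cases. ∎

### A.2 A sampling lemma

A *frame* is a tuple $\xi=(\xi_1,\dots,\xi_n)$ of vectors of norm at most one in a Euclidean space. An object has *cost* $a$ if it is chosen from a set of at most $e^a$ candidates. This set may depend on the inputs and on earlier choices, but not otherwise on the weights. Costs of successive choices add.

We use the following standard fact about a given frame:
$$\text{if }\|w\|\le1,\text{ then }(\langle w,\xi_i\rangle)_{i\le n}\text{ has a uniform }\epsilon\text{-approximation of cost }\epsilon^{-2}\ln(2n+1).\tag{10}$$
To see this, start from $w'=0$. While some $|\langle w-w',\xi_i\rangle|$ exceeds $\epsilon$, add $\pm\epsilon\xi_i$ to $w'$ with the matching sign. Each of these perceptron steps lowers $\|w-w'\|^2$ by at least $\epsilon^2$.

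**Lemma 2.** *Fix a frame $\xi$ and $0<\alpha\le p$, and put $\Lambda=\ln(8np/\alpha)$. Each of the following choices has cost at most $C(p/\alpha)^2\Lambda^4$, whatever the dimensions of the matrices.*

*(a) Fix $Z\ge\alpha$. Suppose $y_i=\sigma(P_1\xi_i)-\sigma(P_2\xi_i)$, with $\|P_1\|_F^2+\|P_2\|_F^2\le p^2$ and $\max_i\|y_i\|\le Z$. For any matrix $Q$, one can choose a frame $\zeta$ for which some matrix $P'$ satisfies*
$$\max_i\|Qy_i-P'\zeta_i\|\le\alpha\|Q\|_F,\qquad \|P'\|_F\le C\Lambda Z\|Q\|_F .$$
*Only $\zeta$ is counted in the cost.*

*(b) Fix positively $2$-homogeneous functions $\phi_i:\mathbb R^5\to\mathbb R$ with*
$$|\phi_i(g)-\phi_i(g')|\le C(\|g\|+\|g'\|)\|g-g'\| .$$
*Suppose $y_{ij}=((P_k\xi_i)_j)_{k\le5}$, with $\sum_k\|P_k\|_F^2\le p^2$. One can choose numbers $\hat S_i$ such that, for all $i$,*
$$\Big|\hat S_i-\sum_j\phi_i(y_{ij})\Big|\le C\alpha Y_i,\qquad Y_i^2=\sum_j\|y_{ij}\|^2 .$$

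*Proof.* Let $\mathcal G$ consist of the functions $g(i)=\sigma(\langle w_1,\xi_i\rangle)-\sigma(\langle w_2,\xi_i\rangle)$ with $\|w_1\|,\|w_2\|\le1$. It contains the linear functions in (10).

For $l\ge1$, approximate $g$ within $2^{-l-1}$ using (10), and soft-threshold the result by $2^{-l-1}$. This gives a function $g^l$ of cost $C4^l\Lambda$, such that $g^l(i)$ lies between $0$ and $g(i)$ and within $2^{-l}$ of $g(i)$. With $g^0=0$, it follows that
$$|g^l(i)-g^{l-1}(i)|\le\min\{2^{1-l},|g(i)|\}.\tag{11}$$
Set $J=\lceil\log_2(4p/\alpha)\rceil$ and $k_l=A4^{J-l}$ for $1\le l\le J$, where the integer $A$ is specified below. Choosing $k_l$ pairs $(g^l,g^{l-1})$ at every level costs at most
$$CA(p/\alpha)^2\Lambda^2 .\tag{12}$$

(a) Assume $\|Q\|_F=1$. Write $Q_j$ for the columns of $Q$ and $P_{k,j}$ for the rows of $P_k$. Choose a probability vector $\pi$ with
$$2\pi_j\ge\|Q_j\|^2,\qquad 2p^2\pi_j\ge\|P_{1,j}\|^2+\|P_{2,j}\|^2 .$$
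Indices with $\pi_j=0$ contribute nothing. Put $g_j(i)=y_{ij}/(p\sqrt{2\pi_j})$ and $a_j=Q_j/\sqrt{2\pi_j}$. Then $g_j\in\mathcal G$, $\|a_j\|\le1$, and
$$Qy_i=2p\,\mathbb E_{j\sim\pi}[a_jg_j(i)],\qquad \mathbb E_{j\sim\pi}\,g_j(i)^2\le\frac{Z^2}{2p^2}.$$

Take $A=\lceil C\Lambda^2\rceil$. Draw independent indices $j(l,t)\sim\pi$ for $t\le k_l$, and put $d_{lt}=g_{j(l,t)}^l-g_{j(l,t)}^{l-1}$. By telescoping, the mean of
$$X_i=2p\sum_{l,t}a_{j(l,t)}\,d_{lt}(i)/k_l$$
is within $2p2^{-J}\le\alpha/2$ of $Qy_i$. By (11), the squared norm bounds of its summands add up to at most $16p^2J/(A4^J)\le J\alpha^2/A$. The second moment bound and McDiarmid's inequality therefore give $\|X_i-\mathbb EX_i\|\le\alpha/2$ with probability at least $1-1/(4n)$.

Next, the sum $\sum_{l,t}d_{lt}(i)^2/k_l$ has independent nonnegative terms. By (11), each is at most $Z^2/(Ap^2)$, and the mean is at most $JZ^2/(2p^2)$. By Bernstein's inequality, the sum is at most $2JZ^2/p^2$ with probability at least $1-1/(4n)$.

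Fix an outcome for which both events hold for every $i$. Then
$$\zeta_i=\frac p{Z\sqrt{2J}}\big(d_{lt}(i)/\sqrt{k_l}\big)_{l,t}$$
is a frame of cost (12). Let $P'$ have columns $2Z\sqrt{2J}\,a_{j(l,t)}/\sqrt{k_l}$. Then $P'\zeta_i=X_i$ and $\|P'\|_F^2\le8J^2Z^2$.

(b) Choose $\pi$ with $p^2\pi_j\ge\sum_k\|P_{k,j}\|^2$, and put $g_j(i)=y_{ij}/(p\sqrt{\pi_j})$. Each of its five components lies in $\mathcal G$. The target sum equals $p^2\,\mathbb E\phi_i(g_j(i))$, and $\mathbb E\|g_j(i)\|^2=Y_i^2/p^2$.

Take $A=\lceil\Lambda\rceil$ and use the estimator
$$p^2\sum_{l,t}\frac{\phi_i\big(g^l_{j(l,t)}(i)\big)-\phi_i\big(g^{l-1}_{j(l,t)}(i)\big)}{k_l}.$$
Each numerator has absolute value at most $C2^{-l}\|g_{j(l,t)}(i)\|$. So the variance is at most $Cp^2Y_i^2J/(A4^J)\le C\alpha^2Y_i^2$. The bias is at most $Cp2^{-J}Y_i\le C\alpha Y_i$.

By Chebyshev's inequality, the error is at most $C\alpha Y_i$ with probability at least $3/4$. The medians of $\lceil C\Lambda\rceil$ independent copies are then accurate for all $i$ with positive probability. Their cost follows from (12). ∎

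### A.3 Proofs for Proposition 2

Normalize $R=1$. We write $C_m$ for factors bounded by $C(1+m)^C$, and $a\lesssim a'$ for $a\le C((1+m)L)^Ca'$. Either $\Delta\ge1/2$ or $\gamma\ge1$, so $\kappa\ge\eta^2/2$. As a result, every logarithm $\Lambda$ below is $O(L)$.

Fix $2M$ inputs. We will approximate all coordinates of $f$ on them within $\eta/4$, at cost
$$\lesssim\frac s{\eta^2\kappa^2}+\frac{s^2}{\eta^2\kappa}.\tag{13}$$
Write $u=\bar U\bar x$, where $\bar x=(x/B,1)/\sqrt2$ and $\|\bar U\|_F^2\le2s$. By (10), the entries of $b_c$ can be approximated within $\eta/16$ at cost $\lesssim s^2/\eta^2$.

**Step 1: remove inputs with negligible output.** Put $\varrho_0=(1+m)\sqrt{L/\gamma}$. If $\|u\|\ge\varrho_0$, then (2) and (7) give $\|z^*\|\le\sqrt m\,e^{-L}\le\eta/8$. We also always have $\|z^*\|\le\sqrt m\|u\|$. So if $\varrho_0\le\eta/(8(1+m))$, the approximation of $b_c$ suffices for every input.

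Otherwise, apply Lemma 2(b) to $\|u\|^2$ and take the square root of the positive part. This estimates each $\|u\|$ within $\min\{1,\varrho_0\}$ at cost $\lesssim s/\eta^2$. For inputs with estimate above $2\varrho_0$, the approximation of $b_c$ again suffices. The remaining inputs satisfy
$$\|u\|\le\varrho:=\min\{1,3\varrho_0\},\qquad \gamma\varrho^2\lesssim1 .$$

Define a grid step and two accuracies by
$$\ell=\big\lceil16(1+m)^2\varrho/\eta\big\rceil^{-1},\qquad \epsilon_1=\ell\varrho\sqrt{\theta\kappa},\qquad \epsilon_2=\ell\varrho\,\theta\kappa .$$
The number $\theta\in(0,1)$ is fixed in Step 5 and satisfies $1/\theta\lesssim1$. We have
$$\eta\lesssim\ell\varrho\le\frac{\eta}{16(1+m)^2},\qquad \kappa\lesssim\Delta+\ell^2,\qquad \epsilon_1^2/\ell=\varrho\epsilon_2 .\tag{14}$$
From now on, frames are indexed by pairs consisting of a remaining input and a value $\beta\in\{0,\ell,\dots,1\}$. We suppress the input in the notation.

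**Step 2: approximate the frozen residuals.** We construct a frame $\xi$ and a matrix $P$ with
$$\|P\|_F\lesssim\sqrt s,\qquad \hat r_\beta:=P\xi_\beta,\qquad \|\hat r_\beta-r_\beta\|\le2\epsilon_1 .\tag{15}$$
Let $\tau=1/(1+m)$. The gradient step $r\mapsto(1-\tau)r+\tau(u-\beta W\sigma(W^\top r))$ for $F_\beta$ is a $(1-\tau)$-contraction with fixed point $r_\beta$.

Start from $\hat r^0=0$. Suppose that $\hat r^t_\beta=P^t\xi^t_\beta$, with $\|P^t\|_F\le p$ and
$$\|\hat r^t_\beta-r_\beta\|\le(1-\tau)^t+\epsilon_1 .\tag{16}$$
Then $\|\sigma(W^\top\hat r^t_\beta)\|\le Z:=3(1+m)$. Apply Lemma 2(a) with $P_1=W^\top P^t$, $P_2=0$, $Q=W$, budget $(1+m)p$ and $\alpha=\epsilon_1/\sqrt s$. Set
$$\hat r_\beta^{t+1}=(1-\tau)\hat r_\beta^t+\tau(u-\beta P'\zeta_\beta).$$
This differs from the exact step by at most $\tau\epsilon_1$, so (16) persists. It is represented by
$$\xi_\beta^{t+1}=\big(\sqrt{1-\tau}\,\xi_\beta^t,\ \sqrt{\tau/2}\,\bar x,\ \sqrt{\tau/2}\,\beta\zeta_\beta\big),\qquad P^{t+1}=\big[\sqrt{1-\tau}\,P^t,\ \sqrt{2\tau}\,\bar U,\ -\sqrt{2\tau}\,P'\big].$$
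Thus $\|P^{t+1}\|_F^2\le(1-\tau)p^2+C\tau\Lambda^2Z^2s$. Since $\Lambda$ grows only logarithmically in $p$, there is $p\lesssim\sqrt s$ for which this is at most $p^2$.

After $\lceil(1+m)\ln(1/\epsilon_1)\rceil\lesssim1$ steps we obtain (15). The total cost is $\lesssim s^2/\epsilon_1^2$.

**Step 3: approximate the frozen outputs.** Put $\hat z_\beta=\sigma(\beta W^\top\hat r_\beta)$, so that $\|\hat z_\beta-z_\beta\|\le2\sqrt m\,\epsilon_1$. Apply Lemma 2(a) to the frame $(\beta\xi_\beta)$ with $Q=W_c$. This represents $W_c\hat z_\beta$ within $\epsilon_1$ by a matrix of Frobenius norm $\lesssim\sqrt s$ acting on a chosen frame.

Each output coordinate is a linear function of that matrix, so (10) applies. We obtain all coordinates of all $W_cz_\beta$ within $C_m\epsilon_1$, at cost $\lesssim s^2/\epsilon_1^2$.

**Step 4: approximate averages of $D$.** Consider adjacent grid points $\beta$ and $\beta'=\beta+\ell$. By (7) and (15), $\|\hat z_{\beta'}-\hat z_\beta\|\le C_m\ell\varrho$.

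Apply Lemma 2(a) to this difference, with the frame $(\beta'\xi_{\beta'},\beta\xi_\beta)/\sqrt2$, $Q=W$, $Z=C_m\ell\varrho$ and $\alpha=\epsilon_1/\sqrt s$. The cost is $\lesssim s^2/\epsilon_1^2$. Put $v_\beta=-P'\zeta_\beta/\ell$. Since $r_{\beta'}-r_\beta=-W(z_{\beta'}-z_\beta)$, we get
$$\|P'/\ell\|_F\lesssim\sqrt s,\qquad \|v_\beta\|\le C_m\varrho,\qquad \|\hat r_\beta+\ell v_\beta-r_{\beta'}\|\le C_m\epsilon_1 .$$
By (8) and (14), the number
$$S_\beta=\frac{\mathcal E(\beta',\hat r_\beta+\ell v_\beta)-\mathcal E(\beta,\hat r_\beta)}\ell$$
is within $C_m\epsilon_1^2/\ell=C_m\varrho\epsilon_2$ of the average of $t\mapsto\|r_t\|^2$ over $[\beta,\beta']$.

After padding vectors with zeros to a common length,
$$S_\beta=\sum_j\phi_\beta\big(u_j,(\hat r_\beta)_j,(v_\beta)_j,(W^\top\hat r_\beta)_j,(W^\top v_\beta)_j\big).$$
Here $\phi_\beta(u,r,v,q,w)$ is the average over $t\in[0,\ell]$ of
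$$2u\tilde r-\tilde r^2-2\tilde\beta\sigma(\tilde q)^2+2\tilde\beta(u-\tilde r)v-2\tilde\beta^2\sigma(\tilde q)w,$$
where $\tilde\beta=\beta+t$, $\tilde r=r+tv$ and $\tilde q=q+tw$. Each term is a product of two positively homogeneous functions with absolute Lipschitz constants. Hence $\phi_\beta$ satisfies the hypothesis of Lemma 2(b), with a constant independent of $\ell$.

The five vectors are linear in the frame $(\bar x,\xi_\beta,\zeta_\beta)/\sqrt3$, with Frobenius budget $\lesssim\sqrt s$. Their norms are at most $C_m\varrho$. Lemma 2(b) with $\alpha=\epsilon_2$ therefore estimates every $S_\beta$ within $C_m\varrho\epsilon_2$, at cost $\lesssim s/\epsilon_2^2$.

The average of $\ln t$ over each grid interval is known. We thus know the average of $D$ over each interval, with error at most
$$C_m\gamma\varrho\epsilon_2=C_m\gamma\varrho^2\,\theta\ell\kappa\lesssim\theta\,\ell(\Delta+\ell^2).$$

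**Step 5: locate the gate.** Choose $\theta$ so that this error is smaller than the right side of (5), and so that the error in Step 3 is at most $\eta/16$. This is possible with $1/\theta\lesssim1$.

By Proposition 1, the estimate has the correct sign on every grid interval at distance at least $\ell$ from $\beta^*$. Let $\hat\beta$ be the left endpoint of the first interval with a positive estimate, or $1$ if there is none. Then $|\hat\beta-\beta^*|\le2\ell$. By (7) and (14), $\|z_{\hat\beta}-z^*\|\le\eta/8$.

Output the approximation of $W_cz_{\hat\beta}+b_c$. Its error in each coordinate is at most $\eta/4$. The total cost is $\lesssim s^2/\epsilon_1^2+s/\epsilon_2^2$, which proves (13).

**Step 6: pass to the margin bound.** We use the relative deviation theorem of Cortes, Mohri and Suresh [4], a form of which was stated in [5]. Suppose a class of real margin functions has a uniform $\eta/2$-cover of size at most $N$ on every set of $2M$ examples. Then, with probability at least $1-\delta$, inequality (6) holds throughout the class with $\mathcal H=\ln(4N/\delta)$.

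Apply (13) with $\eta/4$ in place of $\eta$, which changes it by a constant factor. This approximates the margin functions $f(x)_y-\max_{j\ne y}f(x)_j$ within $\eta/8$. Choosing one member of the class for each approximation that is used gives the required cover. ∎

### A.4 Proofs for Proposition 3

For a scalar score we use the two outputs $(\text{score},0)$. We begin with one neuron. Take $\gamma=1$ and $W=\sqrt\lambda$, and put $\psi(r)=re^{-r^2}$. For $u\ge0$, the equilibria are given by
$$u=\Phi_\lambda(r):=r+\lambda\psi(r),\qquad z=\sqrt\lambda\,\psi(r)=(u-r)/\sqrt\lambda,\qquad r\ge0 .\tag{17}$$
The minimum of $\psi'$ is $-1/m_*$, attained at $r_*=\sqrt{3/2}$. Also $\Phi_{m_*}(r_*)=R_*:=\sqrt{27/8}$.

**Lemma 3.** *Let $1\le\lambda\le\min\{m,3\}$ and $s\ge14$. If two features $u,u'\in[0,R]$ have equilibria with $|z-z'|>2\eta$, then*
$$\mathrm{Sh}(\eta)\ge\Big\lfloor \frac{sR^2}{2|u-u'|^2}\Big\rfloor .$$

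*Proof.* Take $x_i=Be_i$ for $i\le n$ and $b=u$. Let the $i$-th entry of $U$ be $0$ or $(u'-u)/B$, according to the label. Threshold the hidden state at $(z+z')/2$. The sum in (4) is at most $7+n|u-u'|^2/R^2$. ∎

*Proof of Proposition 3.* Normalize $\min\{R,\gamma^{-1/2}\}=1$, and take $s$ large. If $\Delta\le1/8$, then $\gamma R^2>1$, so $\gamma=1$. In that case put $\lambda=(1-3\Delta)m_*$. We have
$$m\ge(1-\Delta)m_*,\qquad \Phi_\lambda(r_*)=(1-\Delta)R_*,\qquad R^2-\Phi_\lambda(r_*)^2\ge2\Delta .\tag{18}$$

We prove the first term for $\Delta\le1/8$ and the second for $\Delta\ge1/s$. This suffices, because the first term dominates up to a constant when $\Delta<1/s$, and the second does when $\Delta>1/8$.

**The first term.** Near $r_*$ we have $0\le\Phi_\lambda'(r)\le3\Delta+C(r-r_*)^2$, while $|\psi'|$ is bounded below. The residuals $r_*$ and $r_*-C\eta$ therefore give features in $[0,R]$ with $|u-u'|\le C\eta\kappa$ and $|z-z'|>2\eta$. Lemma 3 applies.

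**The second term: a code.** Fix an integer $k>14/\varepsilon$ and a small absolute constant $c_1$. Let $q$ be the largest power of two with $n:=q^k\le c_1s$. Then $n\ge2^{-k}c_1s$ and $q^{14}\le s$. Choose $T\subset\mathbb F_q$ of size $\lfloor(q-2)/k\rfloor+1$.

By interpolation, any labeling $T^k\to\{0,1\}$ extends to a function $g=\mathrm{Tr}\circ P$ on $\mathbb F_q^k$. Here $P$ is a polynomial of total degree at most $q-2$, and $\mathrm{Tr}$ is the trace onto $\mathbb F_2$. Such a polynomial sums to zero on every line. So for each point $a$ and each line $\Lambda$ through the origin,
$$S_\Lambda:=\#\{x\in\Lambda\setminus\{0\}:g(a+x)=1\}\equiv g(a)\pmod2 .$$

**A two-layer decoder.** Identify the additive group of $\mathbb F_q^k$ with a binary vector space. Let $\mathsf H$ be its orthogonal Walsh–Hadamard matrix, and let $\chi_a$ be its characters. Put $w=g/\sqrt n\in\mathbb R^n$, so that $\|w\|\le1$.

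The first layer is $o_1=\sigma(v_1)$. Its $4n$ preactivations are
$$(v_1)_{j,e,e'}=e\,(\mathsf Hw)_j-\mathbf 1\{\chi_a(j)\ne e'\},\qquad e,e'\in\{\pm1\}.$$
Thus $v_1$ is the sum of a vector of norm at most $2$ that depends only on $g$, and a vector of norm $\sqrt{2n}$ that depends only on $a$. We have $\|o_1\|\le1$ and
$$\sum_{e,e'}ee'(o_1)_{j,e,e'}=\chi_a(j)(\mathsf Hw)_j .$$
Applying $\mathsf H$ to this vector gives $w(a+\cdot)$.

The second layer has the neurons $\sigma((S_\Lambda-t)/\sqrt n)$, for all $\Lambda$ and $t=-1,\dots,q-2$. There are at most $2n$ of them. The punctured lines are disjoint, so this layer is $o_2=\sigma(Go_1+v_2)$ for a fixed $G$ and $v_2$ with $\|G\|_2,\|v_2\|\le2q$.

For integers $0\le S<q$, piecewise linear interpolation writes $(-1)^S$ as a combination of the $\sigma(S-t)$, with coefficients of absolute value at most $4$. Divide these coefficients by $6\sqrt n$ and use them on all $(n-1)/(q-1)$ lines. This gives a fixed vector $\nu$ with
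$$\|\nu\|\le1,\qquad (-1)^{g(a)}\langle\nu,o_2\rangle\ge\frac1{6q}.\tag{19}$$

**Embedding the decoder in GEQ.** Put $\tau=q^{-3}$ and $\alpha=C_1q^7\eta\sqrt\Delta$, where $C_1$ is a large absolute constant. Define
$$W_1=\left[\tfrac18I-\tau\begin{pmatrix}0&G^\top\\G&0\end{pmatrix}\right]^{1/2},\qquad \tilde\nu=(0,\tau\nu),\qquad u_2=\alpha W_1^{-1}(v_1,\tau\omega_\circ v_2).$$
Here $\omega_\circ=\beta_\circ/(1+\beta_\circ/8)$, with $\beta_\circ=e^{-3/2}$ if $\Delta\le1/8$ and $\beta_\circ=1$ otherwise. The spectrum of $W_1^2$ lies in $[1/16,3/16]$, so $\|u_2\|\le C\alpha\sqrt n$.

First suppose $1/s\le\Delta\le1/8$. Put $z_\circ=\sqrt\lambda\,\psi(r_*)\in(0.3,0.5)$ and
$$W=\begin{pmatrix}\sqrt\lambda&0\\ \sqrt\Delta&\tilde\nu^\top\\0&W_1\end{pmatrix},\qquad u=\big(\Phi_\lambda(r_*),\ \sqrt\Delta\,z_\circ,\ u_2\big).$$
Then $\|W\|_2^2\le\lambda+2\Delta\le(1-\Delta)m_*$. Since $\|u_2\|^2\le\Delta$, (18) gives $\|u\|\le R$.

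If $u_2$ is replaced by zero, the equilibrium is $(z_\circ,0)$ and the residual is $(r_*,0,0)$. Write the actual equilibrium as $(z_\circ,0)+d$, with $d=(\zeta,y)$ and $y=(y_1,y_2)$. Let its residual be $(r_0,r_1,r_2)$ and its gate be $\beta$.

The Jacobian of $r\mapsto e^{-\|r\|^2}r$ is symmetric with spectrum in $[-1/m_*,1]$. Together with $\|\sigma(p)-\sigma(p')\|^2\le\langle\sigma(p)-\sigma(p'),p-p'\rangle$, this gives
$$\|d\|^2\le\|Wd\|\,\|u_2\|+\|Wd\|^2/m_* .$$
Hence $\|d\|$, the change in the residual and $|\beta-\beta_\circ|$ are all at most $E:=C\alpha s^{3/2}$. As $s\to\infty$, the assumption $\eta\le s^{-5}$ gives
$$E=O(s^{-3}),\qquad E^2/\sqrt\Delta=o(\alpha q^{-7}).$$

The first neuron is active, so $z_\circ+\zeta=\beta(\sqrt\lambda\,r_0+\sqrt\Delta\,r_1)$. Here $r_0=r_*-\sqrt\lambda\,\zeta$ and $r_1=-\sqrt\Delta\,\zeta-\langle\tilde\nu,y\rangle$. Taylor expansion gives $\beta r_0=\psi(r_*)+\sqrt\lambda\,\zeta/m_*+O(E^2)$. Therefore
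$$(3+\beta)\Delta\,\zeta=-\beta\sqrt\Delta\,\langle\tilde\nu,y\rangle+O(E^2).\tag{20}$$
In particular, $|r_1|\le2\tau\|y_2\|+o(\alpha q^{-7})$.

Put $\omega=\beta/(1+\beta/8)\in[1/5,1]$. The equation $y=\beta\sigma(p-y/8)$ is equivalent to $y=\omega\sigma(p)$. So the remaining equilibrium equations are
$$y_1=\omega\,\sigma(\alpha v_1+\tau G^\top y_2),\qquad y_2=\omega\tau\,\sigma(Gy_1+\alpha\omega_\circ v_2+r_1\nu).\tag{21}$$
The first gives $\|y_1-\omega\alpha o_1\|\le2q\tau\|y_2\|$. Substituting this in the second gives $\|y_2\|\le Cq\tau\alpha$, and then
$$\|y_2-\omega^2\tau\alpha\,o_2\|\le\tau\big(4q^2\tau\|y_2\|+2q\alpha|\omega-\omega_\circ|+|r_1|\big)\le C\tau\alpha q^{-3}.$$
With (19), we conclude that
$$(-1)^{g(a)}\langle\tilde\nu,y\rangle\ge c\,\alpha q^{-7}.\tag{22}$$
By (20), the score $-\zeta$ has sign $(-1)^{g(a)}$ and absolute value at least $cC_1\eta>\eta$.

If $\Delta>1/8$, take $W=W_1$ and $u=u_2$ instead. Then $1-\beta\le\|u_2\|^2$, and (21) holds with $r_1=0$. So (22) holds, and the score $\langle\tilde\nu,y\rangle$ has the required sign and margin.

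**Counting the points.** Take the inputs $x_{i,a}=\frac B{\sqrt2}(e_i,e_a)$, for $i\le N:=\lfloor c_1sR^2/\alpha^2\rfloor$ and $a\in T^k$. Any labeling determines one codeword $g_i$ for each $i$. The feature $u$ is the sum of a constant, a vector depending on $g_i$, and a vector depending on $a$. It therefore has the form $Ux_{i,a}+b$, with
$$B^2\|U\|_F^2\le C\alpha^2(N+n^2),\qquad \|b\|\le R,\qquad \|W\|_F^2\le Cn,\qquad \|W_c\|_F,\|b_c\|\le1 .$$
So (4) holds if $c_1$ is small and $s$ is large. The number of shattered points is
$$N|T|^k\ge c_k\,\frac{s^{2-14/k}R^2}{\eta^2\Delta},$$
where $c_k>0$ depends only on $k$. Since $\Delta\le\kappa$ and $14/k<\varepsilon$, this proves the second term for large $s$. ∎

### A.5 Proofs for Proposition 4

Normalize $\gamma=1$. The condition $\Delta<0$ means that $m>m_*$ and $R>R_*$. For $\lambda$ slightly above $m_*$, the function $\Phi_\lambda$ is strictly decreasing on an interval $[r_-,r_+]$, which shrinks to $r_*$ as $\lambda\downarrow m_*$. Since $\Phi_{m_*}$ is increasing and $\Phi_{m_*}(r_*)=R_*$, we can fix $\lambda\in(m_*,\min\{m,3\})$ with $\max_{[0,r_+]}\Phi_\lambda<R$.

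Let $r(u)$ be the residual selected by the solver. By (17), $r(0)=0$ and $r(R)>r_+$. Divide $[0,R]$ into steps of length $\epsilon$. There are adjacent grid points $u<u'$ with
$$r(u)<\frac{r_-+r_+}2\le r(u').$$
These residuals cannot both lie in $[r_-,r_+]$, because $\Phi_\lambda$ decreases there. Hence $r(u')-r(u)\ge(r_+-r_-)/2$.

By (17), for all sufficiently small $\epsilon$ the two equilibria differ by more than $2\eta_0$, where $\eta_0=(r_+-r_-)/(8\sqrt\lambda)$. Lemma 3 gives $\mathrm{Sh}(\eta_0)\ge\lfloor sR^2/(2\epsilon^2)\rfloor$. Letting $\epsilon\to0$ completes the proof. ∎
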